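\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SGD}{\mathrm{SGD}}
\newcommand{\DD}{\mathrm{DD}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{SGD and Decomposed Dynamics Agree Without Smoothness:\\ ReLU Networks, Gaussian Output Weights and the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online stochastic gradient descent (SGD) for two-layer networks that learn a multi-index teacher from Gaussian inputs in dimension $n$. Demir and Do\u{g}an proved that its test error asymptotically equals that of Decomposed Dynamics, a surrogate with Gaussian updates outside the teacher subspace. Their theorem requires a bounded activation with three bounded derivatives, a bounded Lipschitz teacher and bounded initial output weights, and it leaves ReLU open. We remove all three requirements. The equivalence holds for every measurable activation of linear growth, with any bounded measurable function in place of its derivative, for labels with a finite fourth moment, and for sub-Gaussian output weights. Over $O(n)$ steps the error is $O_{\Prob}(n^{-1/2})$ at every width up to a polynomial in $n$, and this rate is optimal over the class. The proof rests on a lower bound for the Gram matrix of the mean dynamics that does not depend on the activation. As a consequence, we show that under mild nondegeneracy conditions the teacher-orthogonal Gram matrix develops a spike of the order of the width.
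\end{abstract}

\section{Introduction}

Much of the theory of stochastic gradient descent (SGD) replaces the algorithm by a simpler process with the same learning curve. For two-layer networks, the replacement may be a system of ODEs for the overlaps \cite{SS95,Goldt19,Veiga22}, a mean-field flow \cite{MMM19} or a diffusion \cite{CPPS23}. Demir and Do\u{g}an \cite{DD26} recently proposed one for networks whose width $k$ is proportional to the input dimension $n$. Their \emph{Decomposed Dynamics} (DD) keeps the SGD updates of the output weights and of the teacher-aligned part of the first layer. It moves the remaining \emph{complement matrix} by Gaussian increments. Their main result \cite[Theorem 3.4]{DD26} is that the two test errors agree asymptotically over $O(n)$ steps.

That theorem assumes an activation in $W^{3,\infty}$, a bounded Lipschitz teacher and bounded initial output weights. The accompanying experiments use Gaussian output weights and, for the most part, ReLU; the extension to ReLU is posed as an open direction \cite[Appendix J.2]{DD26}. There are two known obstacles. For ReLU, the drift of the overlaps fails to be Lipschitz where two neurons are parallel \cite{Veiga22}. For Gaussian output weights, the Lipschitz constant is generically at least of order $\log k$ even if the activation is smooth \cite[Appendix F.4]{DD26}, so Gr\"onwall's inequality loses a power of $k$ that grows with the horizon. This leads to the following question:

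\emph{Does the equivalence of SGD and Decomposed Dynamics depend on smoothness or boundedness at all?}

In this work, we show that growth and moment conditions suffice. At these step sizes, the drift of the complement Gram matrix $\Sigma$ contains a term quadratic in the gradient. Completing the square writes the whole drift as a positive semidefinite matrix minus $\Sigma$. Along the mean dynamics, $\Sigma$ therefore stays bounded below on every finite horizon, whatever the activation. The Gram matrix of the actual network is singular when $k>n$, but the drift involves only its principal submatrices of size at most four, and these inherit the lower bound. Every derivative can then be placed on a Gaussian density.

Large output weights need a second argument. We show that the overlap of two neurons can be strongly unstable only while the determinant of their $2\times2$ Gram matrix grows. The total growth is limited, and the resulting amplification of errors is integrable against a Gaussian tail.

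\noindent Our contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We prove the equivalence at rate $n^{-1/2}$ with no continuity assumption on the activation or the teacher, with sub-Gaussian output weights, and at every polynomial width (Theorem~\ref{thm:main}). This settles the ReLU case. The comparison also holds for every entry of the Gram matrix.
\item We show that no coupling of the two procedures improves the rate over this class (Proposition~\ref{prop:sharp}).
\item We prove that the top eigenvalue of the complement Gram matrix becomes of order $k$ (Proposition~\ref{prop:spike}), a scaling observed numerically in \cite{DD26}.
\end{enumerate}

\paragraph{Related work ---} The surrogate, the reduced state and the comparison through conditional drifts are due to \cite{DD26}, whose proof gives the rate $n^{-1/2}$ in the smooth and bounded case. The closest other result is that of Veiga et al.\ \cite{Veiga22}, who derive the overlap ODEs at growing width for a fixed second layer, assuming a Lipschitz drift. They observe that a lower bound on the full overlap matrix would supply this assumption for ReLU, and that such a bound is unrealistic for very wide networks. We prove the lower bound for the mean dynamics and show that this is enough. Appendix~\ref{app:related} discusses further work and the origin of our tools.

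\paragraph{Notation ---} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. For a symmetric matrix $A$, $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ are its eigenvalues and $A_S$ is its principal submatrix on $S\subset[k]=\{1,\dots,k\}$. For each procedure, $\E_t$ is the expectation given its initialization and its first $t$ steps. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the parameters $L,\tau$ of Section~\ref{sec:assumptions}, and $n$ is large enough in terms of the same parameters.

\section{Problem setting}

\paragraph{Teacher model ---} Let $x\sim\mathcal N(0,I_n)$ and let $\Xi\in\R^{n\times k_\star}$ have orthonormal columns. Put $z=\Xi^\top x$, $P_\perp=I-\Xi\Xi^\top$ and $x^\perp=P_\perp x$. The label $y$ is any random variable such that $(z,y)$ is independent of $x^\perp$. This includes $y=g(z)$ for measurable $g$, with or without label noise.

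\paragraph{Student ---} The network has a first layer $F\in\R^{k\times n}$ with rows $f_i$, and output weights $a\in\R^k$. Its preactivations, output and residual are
\[
h=Fx,\qquad \hat y=\frac1k\sum_{i=1}^k a_i\sigma(h_i),\qquad e=\hat y-y .
\]
The test error after $t$ steps is $\mathcal L_t=\frac12\E_t[e_t^2]$, where $e_t$ is the residual on a fresh sample $(x_t,y_t)$.

\paragraph{Training ---} For step sizes $\eta_f,\eta_a$, set $\gamma_f=\eta_fn/k$ and $\gamma_a=\eta_an/k$. Given a function $\phi$, define the driver $v\in\R^k$ by $v_i=\gamma_f\,e\,a_i\phi(h_i)$. The updates are
\begin{equation}\label{eq:sgd}
F_{t+1}=F_t-\frac1n v_tx_t^\top,\qquad
a_{t+1}=a_t-\frac{\gamma_a}{n}\big(e_t\sigma(h_t)+\lambda a_t\big).
\end{equation}
For $\phi=\sigma'$ this is SGD on $\frac12e^2+\frac{\lambda}{2k}|a|^2$. We keep the name SGD for general $\phi$.

\paragraph{Decomposed Dynamics ---} Write $M=F\Xi$, with rows $m_i$, and $F^\perp=FP_\perp$, with rows $f_i^\perp$. Then $h=Mz+h^\perp$ with $h^\perp=F^\perp x^\perp$. Decomposed Dynamics updates $a_t$ as in \eqref{eq:sgd}, and sets
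\begin{equation}\label{eq:dd}
M_{t+1}=M_t-\frac1nv_tz_t^\top,\qquad
F^\perp_{t+1}=F_t^\perp-\frac1n\E_t\big[v_t(x_t^\perp)^\top\big]+\zeta_t,\qquad
\zeta_t=\frac1nK_t^{1/2}G_tP_\perp .
\end{equation}
Here $K_t=\E_t[v_tv_t^\top]$, all quantities are evaluated at the current DD state, and $G_t$ is a $k\times n$ matrix of fresh standard Gaussians, independent of the samples. If $\phi=\sigma'$ is Lipschitz, Stein's identity gives $\E_t[v_t(x_t^\perp)^\top]=\E_t[\partial v_t/\partial h_t^\perp]F_t^\perp$, so \eqref{eq:dd} is exactly the surrogate of \cite{DD26}. The form \eqref{eq:dd} needs no derivatives.

For either procedure, the \emph{reduced state} is $X_t=(a_t,M_t,\Sigma_t)$, where $\Sigma_t=F_t^\perp(F_t^\perp)^\top$.

\subsection{Assumptions}\label{sec:assumptions}

Fix $L\ge1$ and $\tau>0$. Everything else may depend on $n$.
\begin{enumerate}[itemsep=0pt]
\item[\textbf{A1.}] The samples are i.i.d.\ from the teacher model, independent of the initialization, and $k_\star\le L$.
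\item[\textbf{A2.}] $\E y^4\le L$.
\item[\textbf{A3.}] The functions $\sigma,\phi:\R\to\R$ are Borel, with $|\sigma(u)|\le L(1+|u|)$ and $|\phi(u)|\le L$.
\item[\textbf{A4.}] $1\le k\le n^L$ and $\gamma_f,\gamma_a,\lambda\in[0,L]$. The horizon is $T=\lfloor\tau n\rfloor$.
\item[\textbf{A5.}] The rows of $F_0$ are i.i.d.\ $\mathcal N(0,I_n/n)$. The vector $a_0$ is deterministic, with $\frac1k\sum_i\exp(a_{i,0}^2/L)\le L$.
\end{enumerate}

\paragraph{Discussion of assumptions ---} Assumption \textbf{A3} covers every Lipschitz activation, with any bounded convention for $\sigma'$ where it is undefined. It also covers sign and quantized activations trained with a straight-through derivative \cite{Yin19}. Assumption \textbf{A4} contains the regime of \cite{DD26}, where $k/n\to\alpha\in(0,\infty)$ and $\eta_f,\eta_a$ are fixed. Suppose that the $a_{i,0}$ are i.i.d.\ sub-Gaussian, independent of everything else, and $k\to\infty$. Then the law of large numbers gives \textbf{A5} with probability $1-o(1)$ for a suitable $L$, and our results apply conditionally on $a_0$.

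\paragraph{Neuron weights ---} Put $w_i=2+|a_{i,0}|$ and $w_S=\max_{i\in S}w_i$. For any $B,\varepsilon>0$ we have $\exp(Bw_i^{11/6})\le C_{B,\varepsilon}\exp(\varepsilon a_{i,0}^2/L)$. Hence \textbf{A4}--\textbf{A5} give, for each fixed $B$,
\begin{equation}\label{eq:weights}
\frac1k\sum_{i}\exp\big(Bw_i^{11/6}\big)\le C_B,\qquad \max_i\exp\big(Bw_i^{11/6}\big)\le n^{o(1)} .
\end{equation}
In particular, every fixed power of $w_i$ has a bounded average over the neurons.

\section{Theoretical results}

We compare both procedures with one deterministic trajectory. We first describe the geometry of this trajectory and then its stability. The equivalence theorem follows, and we end with the optimality of its rate and its consequence for the spectrum.

\subsection{Geometry of the complement along the mean dynamics}

Let $X=(a,M,\Sigma)$ with $\Sigma\succeq0$. Under $\E_X$, the pair $(z,y)$ follows the teacher model, $h^\perp\sim\mathcal N(0,\Sigma)$ is independent of it, and $h=Mz+h^\perp$. For both procedures, $\mathcal L_t=\Phi(X_t)$ with $\Phi(X)=\frac12\E_X[e^2]$. Define
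\[
\psi=v-h^\perp,\qquad U(X)=\E_X[\psi\psi^\top]\succeq0 .
\]
The identity behind our results is
\begin{equation}\label{eq:square}
\E_X\big[vv^\top-v(h^\perp)^\top-h^\perp v^\top\big]=U(X)-\Sigma .
\end{equation}
Its left side is the leading drift of $\Sigma_t$. Accordingly, we define the drift map and the \emph{mean dynamics} $\bar X_t=(\bar a_t,\bar M_t,\bar\Sigma_t)$ by
\begin{gather}
b(X)=\Big(-\gamma_a\E_X[e\sigma(h)+\lambda a],\ \ -\E_X[vz^\top],\ \ U(X)-\Sigma\Big),\nonumber\\
\bar X_0=(a_0,0,I_k),\qquad \bar X_{t+1}=\bar X_t+\tfrac1n b(\bar X_t).\label{eq:mean}
\end{gather}
This is an Euler scheme for the Saad--Solla equations \cite{SS95,Goldt19}. Write $U_t=U(\bar X_t)$.

\begin{lemma}[Nondegeneracy and volume growth]\label{lem:geometry}
Assume \textbf{A1}--\textbf{A5}. For all $t\le T$ and $i\in[k]$,
\begin{gather}
\bar\Sigma_t\succeq e^{-2\tau}\Big(I_k+\frac1n\sum_{s<t}U_s\Big),\label{eq:lower}\\
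\bar a_{i,t}^2+|\bar m_{i,t}|^2+(\bar\Sigma_t)_{ii}\le Cw_i^2 .\label{eq:upper}
\end{gather}
For $S\subset[k]$ with $|S|\in\{1,2\}$, the numbers $\kappa_{S,t}=\Tr\big(((\bar\Sigma_t)_S)^{-1}(U_t)_S\big)$ satisfy
\begin{equation}\label{eq:volume}
\frac1n\sum_{t<T}\kappa_{S,t}\le C\log w_S .
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Iterating $\bar\Sigma_{t+1}=(1-\frac1n)\bar\Sigma_t+\frac1nU_t$ gives \eqref{eq:lower}. The inequality $e\hat y\ge-y^2/4$ controls the second layer and leads to \eqref{eq:upper}. The sum in \eqref{eq:volume} is controlled by $\log\det(\bar\Sigma_T)_S$. The full proof is in Appendix~\ref{app:geometry}.
\end{proof}

\subsection{Stability of the mean dynamics}

We index the scalar coordinates $a_i$, $M_{ir}$ and $\Sigma_{ij}=\Sigma_{ji}$ of a state by $\mu,\nu$. The coordinates $a_i$ and $M_{ir}$ have support $\{i\}$ and weight $W_\mu=w_i$. The coordinate $\Sigma_{ij}$ has support $\{i,j\}$ and weight $W_\mu=w_iw_j$, also when $i=j$. Let $|X|_\infty=\max_\mu|X_\mu|$, and consider the convex sets
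\[
\mathcal T_t=\big\{X:\ \Sigma\succeq0,\ |X-\bar X_t|_\infty\le n^{-1/3}\big\}.
\]

\begin{lemma}[Regularity of the drift]\label{lem:drift}
Assume \textbf{A1}--\textbf{A5}. For $t\le T$, the map $b$ extends smoothly to a neighborhood of $\mathcal T_t$, and on $\mathcal T_t$,
\begin{equation}\label{eq:crude}
|b_\mu|+\sum_\nu|\partial_\nu b_\mu|+\sum_{\nu,\nu'}|\partial_\nu\partial_{\nu'}b_\mu|\le CW_\mu .
\end{equation}
Moreover, for all $i,j\in[k]$, the diagonal Jacobian entries $c_{ij,t}=|\partial_{\Sigma_{ij}}b_{\Sigma_{ij}}(\bar X_t)|$ satisfy
\begin{equation}\label{eq:diag}
\frac1n\sum_{t<T}c_{ij,t}\le C\max(w_i,w_j)^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Each $b_\mu$ is an average of Gaussian integrals over at most four neurons, and we differentiate their densities. For \eqref{eq:diag}, we bound the trace of a small block of the Jacobian by $Cw_S^{4/3}\kappa_{S,t}^{1/3}$ and apply \eqref{eq:volume}. The full proof is in Appendix~\ref{app:drift}.
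\end{proof}

The bound \eqref{eq:crude} alone would give the exponent $2$ in \eqref{eq:diag}. An exponent below $2$ is what allows Gaussian output weights on an arbitrary horizon, through the next lemma and \eqref{eq:weights}.

\begin{lemma}[Linear stability]\label{lem:stability}
Assume \textbf{A1}--\textbf{A5}, and let $p\ge1$ and $\epsilon>0$. Let $\theta\le T$ be a random time, let $Y_0,\dots,Y_\theta$ be random perturbations of the state, and let $\epsilon_\mu\ge0$ be random variables with $\|\epsilon_\mu\|_p\le\epsilon W_\mu$. Suppose that
\begin{equation}\label{eq:linear}
|Y_{t,\mu}|\le\epsilon_\mu+\frac1n\sum_{s<t}\big|Db_\mu(\bar X_s)[Y_s]\big|\qquad\text{for all $\mu$ and all $t\le\theta$.}
\end{equation}
Then $\big\|\max_{t\le\theta}|Y_{t,\mu}|\big\|_p\le\epsilon\exp\big(Cw_{\supp\mu}^{11/6}\big)$ for every $\mu$.
\end{lemma}

\begin{proof}[Proof sketch]
We apply Gr\"onwall's inequality first to a pair of neurons, then to one neuron together with its row of overlaps, and finally to a weighted average over all neurons. The full proof is in Appendix~\ref{app:stability}.
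\end{proof}

\subsection{Equivalence of SGD and Decomposed Dynamics without smoothness}

We measure states in the norm
\[
\|X\|_\diamond=k^{-1/2}\big(|a|+\|M\|_F+|\diag\Sigma|\big)+k^{-1}\|\Sigma\|_F .
\]

\begin{theorem}[Equivalence for measurable activations and unbounded output weights]\label{thm:main}
For all $\delta,\varepsilon>0$ there are $C$ and $n_0$, depending only on $L,\tau,\delta,\varepsilon$, such that the following holds. Assume \textbf{A1}--\textbf{A5} and $n\ge n_0$. Run SGD \eqref{eq:sgd} and Decomposed Dynamics \eqref{eq:dd} from the same initialization, under any coupling. Then, with probability at least $1-\delta$,
\begin{gather}
\max_{t\le T}\Big(\big|\mathcal L_t^{\SGD}-\mathcal L_t^{\DD}\big|+\big\|X_t^{\SGD}-X_t^{\DD}\big\|_\diamond\Big)\le\frac{C}{\sqrt n},\label{eq:main}\\
\max_{t\le T}\big|X_t^{\SGD}-X_t^{\DD}\big|_\infty\le n^{-1/2+\varepsilon}.\label{eq:entrywise}
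\end{gather}
On the same event, both bounds hold with either procedure replaced by $\bar X_t$ and its loss $\Phi(\bar X_t)$.
\end{theorem}

\begin{proof}[Proof sketch]
Until it leaves $\mathcal T_t$, the deviation of either procedure from $\bar X_t$ satisfies \eqref{eq:linear} with $\epsilon=O(n^{-1/2})$, after a truncation of the labels. Lemma~\ref{lem:stability} with large $p$ shows that it does not leave. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[The ReLU case]
Take $\sigma(u)=\max(u,0)$, $\phi=\mathbf 1_{(0,\infty)}$, a ReLU or $\tanh$ teacher, $a_{i,0}\sim\mathcal N(0,1)$ and $k/n\to\alpha\in(0,\infty)$, as in the experiments of \cite{DD26}. For all fixed step sizes and every fixed $\tau$, Theorem~\ref{thm:main} gives $\max_{t\le\tau n}|\mathcal L_t^{\SGD}-\mathcal L_t^{\DD}|=O_{\Prob}(n^{-1/2})$. The theorem also contains \cite[Theorem 3.4]{DD26} as a special case.
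\end{remark}

\subsection{Optimality of the rate}

The surrogate reproduces the drift of the reduced state, but its fluctuations can differ from those of SGD. In the following instance of \textbf{A1}--\textbf{A5}, they differ in order of magnitude.

\begin{proposition}[No coupling improves the rate]\label{prop:sharp}
Let $k_\star=1$, $y=z$, $\sigma(u)=u$, $\phi\equiv1$, $a_0\in\{\pm1\}^k$, $\gamma_a=0$ and $\gamma_f=2$. For each $\tau>0$ there is $c>0$ such that, for all large $n$, all $k$ and every coupling with a common initialization,
\[
\Prob\big(|\mathcal L_T^{\SGD}-\mathcal L_T^{\DD}|\ge c\,n^{-1/2}\big)\ge c .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

This is optimality over the class. We do not claim a matching lower bound for each activation.

\subsection{Spikes in the complement Gram matrix}

A mechanism for spikes in $\Sigma_t$ is described in \cite[Remark 3.3]{DD26}, and simulations there suggest that $\lambda_1(\Sigma_t)$ is proportional to $k$. The bound \eqref{eq:lower} proves this, because the drift can remove only a fixed fraction of the covariance injected earlier.

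\begin{proposition}[A spike of order $k$]\label{prop:spike}
Assume \textbf{A1}--\textbf{A5}, and let $C$ also depend on $\delta,\varepsilon$. On the event of Theorem~\ref{thm:main}, for all $t\le T$,
\[
\sum_{j}\Big(\frac{\lambda_j(\Sigma_t^{\SGD})}{k}-\frac{\lambda_j(\Sigma_t^{\DD})}{k}\Big)^2\le\frac Cn ,
\]
and both procedures satisfy $\lambda_j(\Sigma_t)\le Ck/j$ for all $j$. Suppose in addition that $\gamma_f$, $\Var(y)$, $|a_0|^2/k$ and $|\E\phi(G)|$, with $G\sim\mathcal N(0,1)$, are all at least $1/L$. Then, on the same event, both procedures satisfy
\[
\frac{\lambda_1(\Sigma_t)}{k}\ge c\,\frac tn-\frac{C}{\sqrt n}\qquad\text{for all }t\le T .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:spike}.
\end{proof}

Thus, once $t$ is a positive fraction of $n$, the top eigenvalue has order exactly $k$ while the median eigenvalue stays bounded. The condition on $\phi$ holds for ReLU and for $\tanh$.

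\section{Conclusion}

The agreement between SGD and Decomposed Dynamics needs only growth and moment conditions. The quadratic term of the update keeps small groups of neurons nondegenerate, and Gaussian averaging then supplies the regularity that the activation lacks. The same term limits the instability of neurons with large output weights. Our analysis is restricted to fresh Gaussian samples and to $\tau n$ steps with $\tau$ fixed. The lower bound \eqref{eq:lower} decays with $\tau$, so much longer horizons, on which ReLU neurons may nearly merge, would need another argument.

\appendix

\section{Related Work}\label{app:related}

\subsection{Order-Parameter Limits}
The overlap equations of \cite{SS95} were justified for smooth activations at fixed width in \cite{Goldt19}. Growing widths are treated in \cite{Veiga22,ASKL23}, under a Lipschitz condition on the drift or smoothness of the activation. The ReLU equations are studied in \cite{SB19}, and their gradient-flow fixed points in \cite{HLS26}. The limit theorems of \cite{BGJ22} concern a fixed number of summary statistics, with examples that include fixed-width ReLU classifiers. Theorem~\ref{thm:main} controls order $k^2$ statistics, and it derives the regularity of their drift from the dynamics.

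\subsection{Gaussian Surrogates and Mean-Field Limits}
Homogenized SGD \cite{PPAP22,CPPS23} is an earlier Gaussian surrogate. The multi-index result of \cite{CPPS23} allows general input covariance, which we do not treat. It fixes the number of indices, and holds until the overlaps leave a set on which the drift is assumed regular. When samples are reused, the limits of SGD and of its diffusion approximation differ in general \cite{FW26}. The mean-field bounds of \cite{MMM19} assume bounded initial output weights and become small for per-neuron step sizes $o(1/n)$, where the quadratic term in \eqref{eq:square} is negligible.

\subsection{Origin of the Tools}
Differentiating a Gaussian density in place of a rough integrand is the classical likelihood-ratio method. The quadratic dependence of the overlap drift on the update amplitude has long been used to optimize online learning rules \cite{KC92}; in \eqref{eq:square} we use it in matrix form to obtain a lower bound. The proof of \eqref{eq:volume} is the log-determinant potential argument familiar from linear bandits \cite{APS11}.

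\section{Proof of Lemma~\ref{lem:geometry} (nondegeneracy and volume growth)}\label{app:geometry}

\paragraph{Step 1: lower bound.}
By \eqref{eq:mean},
\[
\bar\Sigma_t=\Big(1-\frac1n\Big)^tI_k+\frac1n\sum_{s<t}\Big(1-\frac1n\Big)^{t-1-s}U_s .
\]
In particular $\bar\Sigma_t\succ0$ by induction, so the recursion is well defined. Since $1-1/n\ge e^{-2/n}$, we obtain \eqref{eq:lower}.

\paragraph{Step 2: averaged moments.}
For a state $X$, let $q_i=|m_i|^2+\Sigma_{ii}=\E_X[h_i^2]$, $Q=\frac1k\sum_iq_i$ and $A=|a|^2/k$. By \textbf{A3} and the Minkowski and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:yhat}
\|\sigma(h_i)\|_p\le C_p\sqrt{1+q_i},\qquad \|\hat y\|_p\le C_p\sqrt{A(1+Q)}\qquad(p\ge1).
\end{equation}
We now evaluate these quantities along $\bar X_t$. Bessel's inequality gives $|\E[v_iz]|^2\le\E v_i^2$, so
\begin{equation}\label{eq:qstep}
q_{i,t+1}-q_{i,t}=\frac1n\E[v_i^2-2v_ih_i]+\frac1{n^2}|\E[v_iz]|^2\le\frac1n\big(q_{i,t}+C\bar a_{i,t}^2\,\E e^2\big).
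\end{equation}
Let $b^a$ be the first component of $b$. Since $e\hat y=\hat y^2-y\hat y\ge-y^2/4$,
\begin{equation}\label{eq:Astep}
A_{t+1}-A_t=-\frac{2\gamma_a}{n}\big(\E[e\hat y]+\lambda A_t\big)+\frac{|b^a|^2}{kn^2}
\le\frac{L^2}{n}+\frac{C}{n^2}\big((1+Q_t)\E e^2+A_t\big).
\end{equation}
By \textbf{A5}, $A_0\le L^2$. Put $A^*=L^2(1+\tau)+1$, and suppose that $A_s\le A^*$ for all $s\le t$, where $t<T$. Then \eqref{eq:yhat} gives $\E e^2\le C(1+Q_s)$ at these times. Averaging \eqref{eq:qstep} gives $1+Q_{s+1}\le(1+C/n)(1+Q_s)$, so $Q_s\le C$ for $s\le t+1$, with $C$ independent of $t$. The last terms in \eqref{eq:Astep} therefore sum to at most $C/n\le1$, and $A_{t+1}\le A^*$. By induction, $A_t$, $Q_t$ and $\|e\|_4$ are at most $C$ for all $t\le T$.

\paragraph{Step 3: individual neurons.}
Now $|b^a_i|\le C(1+\bar a_{i,t}^2+q_{i,t})^{1/2}$. Together with \eqref{eq:qstep}, this shows that $1+\bar a_{i,t}^2+q_{i,t}$ grows by a factor at most $1+C/n$ per step. Its initial value is at most $w_i^2$, which proves \eqref{eq:upper}. It follows that, at $\bar X_t$,
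\begin{equation}\label{eq:psi4}
\|\psi_i\|_4\le Cw_i .
\end{equation}

\paragraph{Step 4: volume growth.}
By \eqref{eq:lower}, \eqref{eq:psi4} and \eqref{eq:weights}, $\kappa_{S,t}\le Cw_S^2\le n$. We have $\bar\Sigma_{t+1}\succeq(1-\frac1n)(\bar\Sigma_t+\frac1nU_t)$, and $\det(I+B)\ge1+\Tr B$ for $B\succeq0$. Hence
\[
\log\det(\bar\Sigma_{t+1})_S-\log\det(\bar\Sigma_t)_S\ge-\frac4n+\log\Big(1+\frac{\kappa_{S,t}}n\Big)\ge-\frac4n+\frac{\kappa_{S,t}}{2n}.
\]
Sum over $t<T$. Since $\det(\bar\Sigma_0)_S=1$, $\det(\bar\Sigma_T)_S\le Cw_S^4$ and $w_S\ge2$, we obtain \eqref{eq:volume}.\qed

\section{Proof of Lemma~\ref{lem:drift} (regularity of the drift)}\label{app:drift}

\subsection{Differentiating the Gaussian density}

Let $V\subset[k]$ with $\Sigma_V\succ0$, and let $M_V$ consist of the rows of $M$ in $V$. Given $(z,y)$, the vector $h_V$ has the density $\pi_X$ of $\mathcal N(M_Vz,\Sigma_V)$. Put
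\[
\xi=\Sigma_V^{-1}(h_V-M_Vz)\sim\mathcal N(0,\Sigma_V^{-1}).
\]
Differentiating at fixed $(z,h_V)$, in a direction $(N,B)$ for $(M_V,\Sigma_V)$, gives
\begin{equation}\label{eq:score}
\partial\log\pi_X=\xi^\top Nz+\tfrac12\big(\xi^\top B\xi-\Tr(\Sigma_V^{-1}B)\big),\qquad
\partial\xi=-\Sigma_V^{-1}(Nz+B\xi).
\end{equation}
Thus every partial derivative of $\pi_X$, divided by $\pi_X$, is a fixed polynomial in $z$, $\xi$ and the entries of $\Sigma_V^{-1}$.

The vector $(z,h_V)$ is a nondegenerate Gaussian. So, for $X'$ close enough to $X$, the ratio $\pi_{X'}/\pi_X$ and each of its derivatives in $X'$ are dominated by a function that is square integrable under $\E_X$. We may therefore differentiate the expectation of any square-integrable function of $(z,y,h_V)$ under the integral sign, any number of times.

\subsection{Reduction to four neurons}

For $l\in[k]$, define
\[
e^l=a_l\sigma(h_l)-y,\qquad v_i^l=\gamma_fe^la_i\phi(h_i),\qquad \psi_i^l=v_i^l-h_i+m_i^\top z .
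\]
Their averages over $l$ are $e$, $v_i$ and $\psi_i$. Hence $b_\mu=k^{-2}\sum_{l,l'}b_\mu^{ll'}$, where
\[
b_{a_i}^{ll'}=-\gamma_a\E_X[e^l\sigma(h_i)+\lambda a_i],\qquad
b_{M_{ir}}^{ll'}=-\E_X[v_i^lz_r],\qquad
b_{\Sigma_{ij}}^{ll'}=\E_X[\psi_i^l\psi_j^{l'}]-\Sigma_{ij}.
\]
The function $b_\mu^{ll'}$ depends only on the coordinates supported in $V=\supp\mu\cup\{l,l'\}$. There are at most $C$ such coordinates, and the function is defined and smooth wherever $\Sigma_V\succ0$.

On $\mathcal T_t$, Lemma~\ref{lem:geometry} gives
\begin{equation}\label{eq:tube}
\Sigma_V\succeq(e^{-2\tau}-4n^{-1/3})I\succeq cI,\qquad a_i^2+|m_i|^2+\Sigma_{ii}\le Cw_i^2 .
\end{equation}
The first and second derivatives of $\pi_X$, divided by $\pi_X$, thus have second moments at most $C$. At fixed $(z,y,h)$, the integrands above are polynomials in $(a,M)$. By \eqref{eq:yhat}, \eqref{eq:tube} and \textbf{A2},
\[
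\|e^l\|_4\le Cw_l^2,\qquad \|\sigma(h_i)\|_4\le Cw_i,\qquad \|v_i^l\|_4+\|\psi_i^l\|_4\le Cw_iw_l^2,
\]
and the same bounds hold for their partial derivatives in $(a,M)$ at fixed $(z,y,h)$. The product rule and H\"older's inequality give, on $\mathcal T_t$,
\begin{equation}\label{eq:termwise}
|b_\mu^{ll'}|+|\partial_\nu b_\mu^{ll'}|+|\partial_\nu\partial_{\nu'}b_\mu^{ll'}|\le CW_\mu w_l^2w_{l'}^2 .
\end{equation}
Summing over the coordinates supported in $V$ and averaging over $l,l'$ proves \eqref{eq:crude}. The same argument applies to $\Phi=\frac1{2k^2}\sum_{l,l'}\E_X[e^le^{l'}]$. It gives, for $X\in\mathcal T_t$,
\begin{equation}\label{eq:loss}
|\Phi(X)-\Phi(\bar X_t)|\le\frac C{k^2}\sum_{l,l'}w_l^2w_{l'}^2\sum_{\supp\nu\subset\{l,l'\}}|X_\nu-\bar X_{t,\nu}| .
\end{equation}

\subsection{The diagonal of the Jacobian}

Fix $t$ and $S$ with $|S|\in\{1,2\}$. Throughout this subsection we work at $X=\bar X_t$ and write $\kappa=\kappa_{S,t}$. Consider the linear map $B\mapsto(DU[(0,0,B)])_S$ on symmetric matrices supported on $S\times S$, and let $\Theta_S$ be its trace. In the coordinate basis, for $i\ne j$,
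\begin{equation}\label{eq:traces}
\partial_{\Sigma_{ii}}U_{ii}=\Theta_{\{i\}},\qquad
\partial_{\Sigma_{ij}}U_{ij}=\Theta_{\{i,j\}}-\Theta_{\{i\}}-\Theta_{\{j\}} .
\end{equation}
We estimate the trace in another basis. Let $u_p$ be orthonormal eigenvectors of $\Sigma_S$, extended by zero outside $S$, with eigenvalues $\Lambda_p$. Then
\[
\Theta_S=\frac12\sum_{p,q}D_{pq},\qquad D_{pq}=u_p^\top DU\big[(0,0,u_pu_q^\top+u_qu_p^\top)\big]u_q .
\]
At fixed $(z,y,h)$, neither $\psi$ nor $\psi^l$ depends on $\Sigma$, so only the density is differentiated. For $V\supset S$, its logarithmic derivative \eqref{eq:score} in this direction is $H_V=(u_p^\top\xi)(u_q^\top\xi)-u_p^\top\Sigma_V^{-1}u_q$. This is a centered product of two Gaussians. Hence, whatever the size of $V$,
\begin{equation}\label{eq:HV}
\|H_V\|_4\le C\,(u_p^\top\Sigma_V^{-1}u_p)^{1/2}(u_q^\top\Sigma_V^{-1}u_q)^{1/2}.
\end{equation}

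\paragraph{(i) A bound from four neurons.}
Let $V=S\cup\{l,l'\}$. Split $\beta\in\R^V$ as $\beta'+\beta''$, with supports in $S$ and $V\setminus S$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
(\beta'')^\top\Sigma_V\beta''\le C(w_l^2+w_{l'}^2)|\beta|^2\le Cw_l^2w_{l'}^2\,\beta^\top\Sigma_V\beta .
\]
Therefore
\[
\Lambda_p(u_p^\top\beta)^2\le(\beta')^\top\Sigma_V\beta'\le2\beta^\top\Sigma_V\beta+2(\beta'')^\top\Sigma_V\beta''\le Cw_l^2w_{l'}^2\,\beta^\top\Sigma_V\beta .
\]
The choice $\beta=\Sigma_V^{-1}u_p$ gives $u_p^\top\Sigma_V^{-1}u_p\le Cw_l^2w_{l'}^2/\Lambda_p$. Using $\|u_p^\top\psi^l\|_4\le Cw_Sw_l^2$, \eqref{eq:HV} and \eqref{eq:weights}, we get
\begin{equation}\label{eq:first}
|D_{pq}|=\Big|\frac1{k^2}\sum_{l,l'}\E\big[(u_p^\top\psi^l)(u_q^\top\psi^{l'})H_{S\cup\{l,l'\}}\big]\Big|\le Cw_S^2(\Lambda_p\Lambda_q)^{-1/2}.
\end{equation}

\paragraph{(ii) A bound from all neurons.}
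Since \eqref{eq:lower} holds for the whole matrix, we may also take $V=[k]$, and $\|H_{[k]}\|_4\le C$. This choice leaves the residual $e$ unexpanded. We have $\kappa=\sum_pu_p^\top Uu_p/\Lambda_p$, so $\|u_p^\top\psi\|_2^2\le\kappa\Lambda_p$. Interpolation with \eqref{eq:psi4} gives
\[
\|u_p^\top\psi\|_{8/3}\le\|u_p^\top\psi\|_2^{1/2}\|u_p^\top\psi\|_4^{1/2}\le Cw_S^{1/2}(\kappa\Lambda_p)^{1/4}.
\]
By H\"older's inequality with exponents $8/3$, $8/3$ and $4$,
\begin{equation}\label{eq:second}
|D_{pq}|=\big|\E\big[(u_p^\top\psi)(u_q^\top\psi)H_{[k]}\big]\big|\le Cw_S\,\kappa^{1/2}(\Lambda_p\Lambda_q)^{1/4}.
\end{equation}

\paragraph{(iii) Combining the bounds.}
Multiply \eqref{eq:first} to the power $1/3$ by \eqref{eq:second} to the power $2/3$. The eigenvalues cancel, and $|\Theta_S|\le Cw_S^{4/3}\kappa_{S,t}^{1/3}$. By H\"older's inequality in $t$ and \eqref{eq:volume},
\[
\frac1n\sum_{t<T}|\Theta_S(\bar X_t)|\le Cw_S^{4/3}(\log w_S)^{1/3}\le Cw_S^{3/2}.
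\]
Since $c_{ij,t}\le1+|\partial_{\Sigma_{ij}}U_{ij}(\bar X_t)|$, the identities \eqref{eq:traces} give \eqref{eq:diag}.\qed

\section{Proof of Lemma~\ref{lem:stability} (linear stability)}\label{app:stability}

We use the discrete Gr\"onwall inequality in the following form. If $u_t\le\alpha_t+\sum_{s<t}\beta_su_s$, with $\alpha_t\ge0$ nondecreasing and $\beta_s\ge0$, then $u_t\le\alpha_t\exp(\sum_{s<t}\beta_s)$. The argument is pathwise until its last lines, and all times are at most $\theta$.

\paragraph{Step 1: structure of the Jacobian.}
For a perturbation $Y=(Y^a,Y^M,Y^\Sigma)$, put $d_{ij}=|Y^\Sigma_{ij}|$ for $i\ne j$, and
\[
\rho_i=|Y_i^a|+\sum_r|Y^M_{ir}|+w_i^{-1/2}|Y^\Sigma_{ii}|+\frac1k\sum_{j\ne i}w_j^2d_{ij},\qquad
R^0=\frac1k\sum_jw_j^3\rho_j .
\]
Let $\mu$ have support $S$. A coordinate of $b_\mu^{ll'}$ that is not supported in $S$ is of one of two kinds. Either it is $\Sigma_{ij}$ with $i\in S$ and $j\in\{l,l'\}\setminus S$, or it is supported in $\{l,l'\}$. By \eqref{eq:termwise}, after averaging over $l,l'$, the first kind contributes at most $CW_\mu\sum_{i\in S}\rho_i$ to $|Db_\mu[Y]|$. The second contributes at most
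\[
\frac{CW_\mu}{k^2}\sum_{l,l'}w_l^2w_{l'}^2\big(w_l^{1/2}\rho_l+w_{l'}^{1/2}\rho_{l'}+d_{ll'}\mathbf 1_{l\ne l'}\big)\le CW_\mu R^0 .
\]
For coordinates supported in $S$ we use \eqref{eq:crude}, except that we keep the diagonal entries $c_{ij}$. At each $\bar X_t$ this gives
\begin{align}
|Db_{a_i}[Y]|+\sum_r|Db_{M_{ir}}[Y]|+w_i^{-1/2}|Db_{\Sigma_{ii}}[Y]|&\le c_{ii}\rho_i+Cw_i^{3/2}(\rho_i+R^0),\label{eq:single}\\
|Db_{\Sigma_{ij}}[Y]|&\le c_{ij}d_{ij}+C(w_iw_j)^{3/2}(\rho_i+\rho_j+R^0),\label{eq:pair}
\end{align}
where $i\ne j$ in the second line.

\paragraph{Step 2: a pair of neurons.}
For all $i,j$, let $\epsilon_{ij}$ be the sum of $\epsilon_\mu$ over the coordinates supported in $\{i,j\}$. For $i\ne j$, \eqref{eq:linear} and \eqref{eq:pair} give
\begin{equation}\label{eq:pair0}
d_{ij,t}\le\alpha_{ij,t}+\frac1n\sum_{s<t}c_{ij,s}d_{ij,s},\qquad
\alpha_{ij,t}=\epsilon_{ij}+\frac{C(w_iw_j)^{3/2}}n\sum_{s<t}(\rho_{i,s}+\rho_{j,s}+R_s^0).
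\end{equation}
By Gr\"onwall's inequality and \eqref{eq:diag},
\begin{equation}\label{eq:pair1}
d_{ij,t}\le\exp\big(C\max(w_i,w_j)^{3/2}\big)\,\alpha_{ij,t}.
\end{equation}
We also need a bound whose exponential factor depends only on $j$. If $w_j>w_i^{5/6}$, then $\max(w_i,w_j)^{3/2}\le w_j^{9/5}\le w_j^{11/6}$, and we use \eqref{eq:pair1}. Otherwise \eqref{eq:crude} gives $c_{ij,s}\le Cw_iw_j\le Cw_i^{11/6}$, and we use \eqref{eq:pair0}. In both cases, for a constant $C_1$ that we now fix,
\begin{equation}\label{eq:pair2}
d_{ij,t}\le\exp\big(C_1w_j^{11/6}\big)\alpha_{ij,t}+\frac{Cw_i^{11/6}}n\sum_{s<t}d_{ij,s}.
\end{equation}

\paragraph{Step 3: one neuron.}
Define
\[
\omega_j=w_j^4\exp\big(C_1w_j^{11/6}\big),\qquad R_t=\frac1k\sum_j\omega_j\rho_{j,t}\ge R_t^0,\qquad
\epsilon_i=\epsilon_{ii}+\frac1k\sum_j\omega_j\epsilon_{ij}.
\]
Multiply \eqref{eq:pair2} by $w_j^2/k$ and sum over $j\ne i$. Add the bound on the remaining terms of $\rho_i$ given by \eqref{eq:linear} and \eqref{eq:single}. Since $\frac1k\sum_j\omega_j\le C$, we obtain
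\[
\rho_{i,t}\le\epsilon_i+\frac{Cw_i^{3/2}}n\sum_{s<t}R_s+\frac1n\sum_{s<t}\big(c_{ii,s}+Cw_i^{11/6}\big)\rho_{i,s}.
\]
By Gr\"onwall's inequality and \eqref{eq:diag}, for a constant $C_2$,
\begin{equation}\label{eq:row}
\rho_{i,t}\le\exp\big(C_2w_i^{11/6}\big)\Big(\epsilon_i+\frac1n\sum_{s<t}R_s\Big).
\end{equation}

\paragraph{Step 4: all neurons.}
Let $\bar\epsilon=\frac1k\sum_i\omega_i\exp(C_2w_i^{11/6})\epsilon_i$. Averaging \eqref{eq:row} with weights $\omega_i$ and using \eqref{eq:weights} gives $R_t\le\bar\epsilon+\frac Cn\sum_{s<t}R_s$. Hence $R_t\le C\bar\epsilon$. Substitute this in \eqref{eq:row}, and the result in \eqref{eq:pair1}. For $\mu$ with support $S=\{i,j\}$, where possibly $i=j$, we get
\[
\max_{t\le\theta}|Y_{t,\mu}|\le\exp\big(Cw_S^{11/6}\big)(\epsilon_{ij}+\epsilon_i+\epsilon_j+\bar\epsilon).
\]
Minkowski's inequality and \eqref{eq:weights} give $\|\epsilon_{ij}\|_p\le C\epsilon w_S^2$, $\|\epsilon_i\|_p\le C\epsilon w_i^2$ and $\|\bar\epsilon\|_p\le C\epsilon$. Absorbing the polynomial factors in the exponential completes the proof.\qed

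\section{Proof of Theorem~\ref{thm:main} (equivalence)}\label{app:main}

We may assume $\varepsilon<1/6$. In this appendix, constants may also depend on $\delta$ and $\varepsilon$. Let $X_t$ be the reduced state of either procedure, and set
\[
Y_t=X_t-\bar X_t,\qquad Z_t=n(X_{t+1}-X_t).
\]
Let $\theta$ be the first $t\le T$ with $X_t\notin\mathcal T_t$, or $T$ if there is none. Given the past, $(z_t,y_t,h_t^\perp)$ has the law that defines $\E_{X_t}$.

\subsection{Step 1: one-step estimates}

We claim that on $\{t<\theta\}$,
\begin{gather}
|\E_tZ_{t,\mu}-b_\mu(X_t)|\le CW_\mu n^{-1/2},\label{eq:bias}\\
|Z_{t,\mu}|\le CW_\mu\big(y_t^2(1+|x_t^\perp|^2/n)+\Upsilon_{t,\mu}\big),\label{eq:envelope}
\end{gather}
where $\Upsilon_{t,\mu}\ge0$ and $\E_t\Upsilon_{t,\mu}^p\le C_p$ for all $p\ge1$.

Drop the index $t$. By \eqref{eq:tube} and \eqref{eq:yhat}, the variables $\hat y$, $|z|$, $\sigma(h_i)/w_i$, $h_i^\perp/w_i$ and $|x^\perp|^2/n$ have conditional $p$-th moments at most $C_p$. Also $|v_i|\le Cw_i|e|$ and $e^2\le2y^2+2\hat y^2$. For both procedures,
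\[
Z_{a_i}=-\gamma_a(e\sigma(h_i)+\lambda a_i),\qquad Z_{M_{ir}}=-v_iz_r .
\]
These have conditional mean exactly $b_\mu(X_t)$, and they satisfy \eqref{eq:envelope} by the inequality $2|uu'|\le u^2+u'^2$.

For SGD,
\[
Z_{\Sigma_{ij}}=-v_ih_j^\perp-h_i^\perp v_j+v_iv_j|x^\perp|^2/n ,
\]
which satisfies \eqref{eq:envelope} in the same way. By \eqref{eq:square}, its conditional mean differs from $b_{\Sigma_{ij}}$ by $\E_t[v_iv_j(|x^\perp|^2/n-1)]$. By H\"older's inequality this is at most $Cw_iw_jn^{-1/2}$ in absolute value.

For DD, put $\beta_i=\E_t[v_ix^\perp]$ and $\tilde f_i=f_i^\perp-\beta_i/n$, and let $\zeta_i$ be row $i$ of $\zeta$. Bessel's inequality gives $|\beta_i|^2\le K_{ii}\le Cw_i^2$, so $|\tilde f_i|\le Cw_i$. Since $\langle\beta_i,f_j^\perp\rangle=\E_t[v_ih_j^\perp]$,
\[
Z_{\Sigma_{ij}}=-\E_t[v_ih_j^\perp+h_i^\perp v_j]+\frac1n\langle\beta_i,\beta_j\rangle+n\langle\tilde f_i,\zeta_j\rangle+n\langle\zeta_i,\tilde f_j\rangle+n\langle\zeta_i,\zeta_j\rangle .
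\]
Conditionally on the past, $n\langle\tilde f_i,\zeta_j\rangle$ is a centered Gaussian of variance $|\tilde f_i|^2K_{jj}\le Cw_i^2w_j^2$. The last term has mean $(1-k_\star/n)K_{ij}$. Its $p$-norm is at most $C_pw_iw_j$, because $\zeta_i\sim\mathcal N(0,K_{ii}P_\perp/n^2)$. This proves \eqref{eq:bias} and \eqref{eq:envelope}.

\subsection{Step 2: truncation and martingale bound}

Choose $H\ge1$ with $\tau L/H^4\le\delta/8$, and define
\[
\mathcal E=\Big\{\max_{t<T}|y_t|\le Hn^{1/4}\Big\},\qquad Z_t'=Z_t\mathbf 1\{|y_t|\le Hn^{1/4}\}.
\]
By \textbf{A2}, $\Prob(\mathcal E^c)\le\delta/8$. Work on $\{t<\theta\}$. Since $y_t$ is independent of $x_t^\perp$, \eqref{eq:envelope} gives $\E_tZ_{t,\mu}^2\le CW_\mu^2$ and, for $p\ge2$,
\[
\E_t|Z'_{t,\mu}|^p\le C_pW_\mu^p\big(1+(Hn^{1/4})^{2p-4}\,\E y^4\big)\le C_pW_\mu^pn^{p/2-1}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:truncbias}
|\E_t[Z_{t,\mu}-Z'_{t,\mu}]|\le CW_\mu\Prob(|y|>Hn^{1/4})^{1/2}\le CW_\mu n^{-1/2}.
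\end{equation}
The Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Burk73} states that martingale differences $D_s$ satisfy, for $p\ge2$,
\begin{equation}\label{eq:BR}
\E\max_{t\le T}\Big|\sum_{s<t}D_s\Big|^p\le C_p\Big(\E\Big[\Big(\sum_{s<T}\E_sD_s^2\Big)^{p/2}\Big]+\sum_{s<T}\E|D_s|^p\Big).
\end{equation}
Applied to $\mathcal M_t=\frac1n\sum_{s<t\wedge\theta}(Z_s'-\E_sZ_s')$, it yields
\[
\Big\|\max_{t\le T}|\mathcal M_{t,\mu}|\Big\|_p\le C_pW_\mu n^{-1/2}.
\]
We also have $\|Y_{0,\mu}\|_p\le C_pn^{-1/2}$. Indeed, the entries of $M_0$ are $\mathcal N(0,1/n)$. Moreover, $n(\Sigma_0)_{ij}$ is a sum of $n-k_\star$ i.i.d.\ products of two standard Gaussians, each product having mean $\mathbf 1_{i=j}$.

\subsection{Step 3: linearization and removal of the stopping time}

On $\mathcal E$, for $t\le\theta$,
\[
Y_t=Y_0+\mathcal M_t+\frac1n\sum_{s<t}\big(\E_sZ_s'-b(X_s)\big)+\frac1n\sum_{s<t}\big(b(X_s)-b(\bar X_s)\big).
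\]
For $s<\theta$, Taylor's formula on the convex set $\mathcal T_s$ and \eqref{eq:crude} give
\[
\big|b_\mu(X_s)-b_\mu(\bar X_s)-Db_\mu(\bar X_s)[Y_s]\big|\le CW_\mu n^{-2/3}.
\]
Together with \eqref{eq:bias} and \eqref{eq:truncbias}, this shows that $\mathbf 1_{\mathcal E}Y_t$ satisfies \eqref{eq:linear} with
\[
\epsilon_\mu=|Y_{0,\mu}|+\max_{t\le T}|\mathcal M_{t,\mu}|+CW_\mu n^{-1/2}.
\]
Put $Y_\mu^*=\mathbf 1_{\mathcal E}\max_{t\le\theta}|Y_{t,\mu}|$. By Lemma~\ref{lem:stability}, for every $p\ge2$,
\begin{equation}\label{eq:moment}
\|Y_\mu^*\|_p\le C_pn^{-1/2}\exp\big(Cw_{\supp\mu}^{11/6}\big).
\end{equation}
There are at most $Cn^{2L}$ coordinates. Fix $p>2L/\varepsilon$. Markov's inequality and \eqref{eq:weights} give
\[
\Prob\Big(\max_\mu Y_\mu^*>\tfrac12n^{-1/2+\varepsilon}\Big)\le n^{2L-p\varepsilon+o(1)}\le\delta/8 .
\]
So, with probability at least $1-\delta/4$, the event $\mathcal E$ holds and $\max_{t\le\theta}|Y_t|_\infty\le\frac12n^{-1/2+\varepsilon}<n^{-1/3}$. In that case $X_\theta\in\mathcal T_\theta$. Hence $\theta=T$, and $X_t\in\mathcal T_t$ for all $t\le T$.

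\subsection{Step 4: the test error}

On the event just constructed, $\max_{t\le T}(|\Phi(X_t)-\Phi(\bar X_t)|+\|Y_t\|_\diamond)$ is at most
\[
\frac C{k^2}\sum_{l,l'}w_l^2w_{l'}^2\sum_{\supp\nu\subset\{l,l'\}}Y_\nu^*+\|Y^*\|_\diamond ,
\]
by \eqref{eq:loss}. By \eqref{eq:moment} with $p=2$ and \eqref{eq:weights}, this variable has second moment at most $C/n$. It is therefore at most $Cn^{-1/2}$ outside an event of probability $\delta/4$.

Each procedure thus satisfies the asserted bounds relative to $\bar X_t$ with probability at least $1-\delta/2$. A union bound and the triangle inequality give \eqref{eq:main} and \eqref{eq:entrywise} under any coupling.\qed

\section{Proof of Proposition~\ref{prop:sharp} (optimality of the rate)}\label{app:sharp}

Here $a_t=a_0$ and $\Xi$ is a unit vector. Put $\Delta_t=\frac1kF_t^\top a_0-\Xi$ and $r_t=|\Delta_t|^2$. Then $e_t=\Delta_t^\top x_t$ and $r_t=2\mathcal L_t$. For both procedures $r_t>0$ almost surely. Also $r_0=1+1/k+o_{\Prob}(1)$. This estimate and those below are uniform in $k$.

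\paragraph{Step 1: SGD.}
We have $\Delta_{t+1}=\Delta_t-\frac2ne_tx_t$, so
\[
\frac{r_{t+1}}{r_t}=1+\chi_t,\qquad \chi_t=\frac4n\,\frac{e_t^2}{r_t}\Big(\frac{|x_t|^2}n-1\Big).
\]
Since $\E_t[e_t^2|x_t|^2]=(n+2)r_t$,
\begin{equation}\label{eq:chi}
|\E_t\chi_t|\le Cn^{-2},\qquad \E_t\chi_t^2\le Cn^{-3}.
\end{equation}
It follows that $\sum_{t<T}\chi_t=O_{\Prob}(1/n)$ and $\sum_{t<T}\chi_t^2=O_{\Prob}(n^{-2})$. Hence $\log(r_T^{\SGD}/r_0)=O_{\Prob}(1/n)$.

\paragraph{Step 2: Decomposed Dynamics.}
Write $u_t=\Xi^\top\Delta_t$ and $\Delta_t^\perp=P_\perp\Delta_t$. Since $K_t=4r_ta_0a_0^\top$, the update \eqref{eq:dd} becomes
\[
u_{t+1}=u_t-\frac2ne_tz_t,\qquad \Delta^\perp_{t+1}=\Big(1-\frac2n\Big)\Delta_t^\perp+\frac2n\sqrt{r_t}\,\xi_t ,
\]
where $\xi_t\sim\mathcal N(0,P_\perp)$ is independent of the past and of $x_t$. Expanding the squares gives $r_{t+1}/r_t=1+\frac4nD_t+\chi_t'$, where
\begin{align*}
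D_t&=\frac{u_t(u_t-e_tz_t)+\sqrt{r_t}\,\langle\Delta_t^\perp,\xi_t\rangle}{r_t},\\
\chi_t'&=\frac4n\Big(\frac{|\xi_t|^2}n-1\Big)+\frac4{n^2r_t}\Big(e_t^2z_t^2+|\Delta_t^\perp|^2-2\sqrt{r_t}\,\langle\Delta_t^\perp,\xi_t\rangle\Big).
\end{align*}
The variables $\chi_t'$ satisfy \eqref{eq:chi}. The product $e_tz_t$ has conditional mean $u_t$ and conditional variance $r_t+u_t^2$. Therefore
\[
\E_tD_t=0,\qquad \E_tD_t^2=1+u_t^4/r_t^2\in[1,2],\qquad \E_tD_t^4\le C .
\]
In particular $\sum_{t<T}(\frac4nD_t+\chi_t')^2=O_{\Prob}(1/n)$, and so $\log(r_T^{\DD}/r_0)=\frac4n\sum_{t<T}D_t+O_{\Prob}(1/n)$.

\paragraph{Step 3: comparison.}
Let $N=\sum_{t<T}D_t$. Then $\E N^2\ge T$, and $\E N^4\le CT^2$ by \eqref{eq:BR}. The Paley--Zygmund inequality gives $\Prob(N^2\ge T/2)\ge c$. Under any coupling with a common initialization,
\[
\log\big(r_T^{\DD}/r_T^{\SGD}\big)=4N/n+O_{\Prob}(1/n),
\]
and $r_T^{\SGD}\ge1/2$ with probability $1-o(1)$. Hence $|r_T^{\DD}-r_T^{\SGD}|\ge cn^{-1/2}$ with probability at least $c-o(1)$.\qed

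\section{Proof of Proposition~\ref{prop:spike} (spike of order $k$)}\label{app:spike}

The Hoffman--Wielandt inequality, $\sum_j(\lambda_j(A)-\lambda_j(B))^2\le\|A-B\|_F^2$ for symmetric $A,B$, gives the first claim from \eqref{eq:main}. By \eqref{eq:upper} and Theorem~\ref{thm:main}, $\Tr\Sigma_t\le Ck$, which gives $\lambda_j(\Sigma_t)\le Ck/j$. The theorem also gives $|\lambda_1(\Sigma_t)-\lambda_1(\bar\Sigma_t)|\le Ckn^{-1/2}$. It remains to prove that $\lambda_1(\bar\Sigma_t)\ge ckt/n$.

Let $\Psi_s=k^{-2}a_0^\top U_sa_0=\E_{\bar X_s}[(a_0^\top\psi/k)^2]\ge0$. At $\bar X_0$, the vector $h$ is standard Gaussian and independent of $y$. Moreover,
\[
\frac1ka_0^\top\psi=-y\,\gamma_f\,\chi(h)+(\text{a function of }h),\qquad \chi(h)=\frac1k\sum_ia_{i,0}^2\phi(h_i).
\]
Taking the variance conditionally on $h$ gives
\[
\Psi_0\ge\gamma_f^2\Var(y)\,\E\chi(h)^2\ge\gamma_f^2\Var(y)\Big(\frac{|a_0|^2}{k}\,\E\phi(G)\Big)^2\ge L^{-7}.
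\]
By \eqref{eq:crude}, $|\bar X_{s+1,\nu}-\bar X_{s,\nu}|\le CW_\nu/n$, so $\bar X_{s+1}\in\mathcal T_s$. The bound \eqref{eq:termwise} then gives $|(U_{s+1}-U_s)_{ij}|\le C(w_iw_j)^3/n$, and hence $|\Psi_{s+1}-\Psi_s|\le C/n$. Thus there is $c_0>0$ such that $\Psi_s\ge L^{-7}/2$ for all $s\le\min(c_0n,T)$. Finally, \eqref{eq:lower} and $|a_0|^2\le L^2k$ give, for $t\le T$,
\[
\lambda_1(\bar\Sigma_t)\ge\frac{a_0^\top\bar\Sigma_ta_0}{|a_0|^2}\ge\frac{e^{-2\tau}k}{L^2}\cdot\frac1n\sum_{s<t}\Psi_s\ge ck\min\Big(\frac tn,c_0\Big)\ge ck\,\frac tn ,
\]
where the last step uses $t/n\le\tau$ and a smaller $c$.\qed

\end{document}
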